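# The Song–Cuff–Poor Lossless Secrecy Bound Is Not Tight for a Binary Source with BEC and BSC Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless compression of a binary source is studied when the legitimate receiver has side information from a binary erasure channel (BEC), the eavesdropper has side information from a binary symmetric channel (BSC), and secrecy is measured by her distortion. This is the example of Song, Cuff and Poor, whose inner and outer bounds do not meet. Under Hamming distortion, their inner bound is shown to be strictly suboptimal on an explicit interval of channel parameters. Under a fixed weighted Hamming distortion, for every $k$ there are channel parameters at which maximum distortion can be forced, but not by the $k$-letter extension of their scheme. A converse limits the possible improvement under Hamming distortion to a factor of two. It also gives the exact threshold for maximum distortion when the less likely source symbol has probability at least the crossover probability.

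## I. Introduction

For source coding with side information at a legitimate receiver and an eavesdropper, the optimal equivocation has a single-letter formula [2], [3]. Song, Cuff and Poor [1] measured secrecy instead by the smallest distortion the eavesdropper can attain, as in [4]. They gave a superposition scheme, which in the lossless case is optimal when the legitimate side information is strictly more capable. Its optimality in general was left open, including in their BEC–BSC example. Their only converse lets the eavesdropper ignore the message.

We show that neither bound is tight in that example. The scheme of [1] publicly announces a posterior for each source letter and leaves the letters conditionally independent. It can be better to announce that certain letters are correlated. The correlation makes the eavesdropper's observations partly redundant, yet it can be too weak to change any of her decisions. Pairs of letters already give a gain under Hamming distortion. Under a weighted Hamming distortion, no bound on the number of letters suffices for all channel parameters. The gains we exhibit are numerically small, but they change the set of parameters at which maximum distortion can be forced.

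Two-letter extensions have refuted other inner bounds, notably that of Han and Kobayashi [5]. For BEC–BSC side information, a separation scheme was shown to be suboptimal in [6], but with a noisy channel and an equivocation criterion. The effect behind our pair construction is a failure of concavity of mutual information, of the kind found for other channels by Kireeva and Mourrat [7]. Our converse uses an auxiliary receiver in the sense of [8], together with an extrinsic-information estimate familiar from area theorems [9].

## II. Preliminaries

### A. Notation

Logarithms are natural. Binary entropy and binary divergence are denoted by $h(\cdot)$ and $\mathrm{kl}(\cdot\|\cdot)$, and $\delta*\beta=\delta(1-\beta)+(1-\delta)\beta$. The BEC has erasure probability $\alpha\in(0,1)$ and the BSC has crossover probability $\beta\in(0,\frac12)$. We write
$$a=1-\alpha,\qquad \rho=1-2\beta,$$
$$J(\delta)=h(\delta*\beta)-h(\beta),\qquad f(\delta)=a\,h(\delta)-J(\delta).$$
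A $\mathrm{Bern}(\delta)$ input has mutual information $ah(\delta)$ with the BEC output and $J(\delta)$ with the BSC output.

Let a binary word $T^m$ be jointly distributed with a finite label $S$, and let $B^m,W^m$ be its outputs through the two memoryless channels. For a distortion measure $d$, define
$$\Phi(T^m|S)=I(T^m;B^m|S)-I(T^m;W^m|S),$$
$$\mathcal D(T^m|S)=\frac1m\sum_{i=1}^m\min_{z(\cdot)}\mathbb E\,d\big(T_i,z(S,W^m)\big).$$

### B. Information Inequalities

For a $\{0,1\}$-valued $Y$, Pinsker's inequality gives
$$I(Y;S)\ge 2\,\mathrm{Var}\big(\mathbb E[Y|S]\big).\tag{1}$$
If $B^n,V^n$ are outputs of memoryless channels with input $X^n$, and $M-X^n-(B^n,V^n)$, then telescoping [10] gives
$$I(X^n;B^n|M)-I(X^n;V^n|M)=\sum_{i=1}^n\big[I(X_i;B_i|U_i)-I(X_i;V_i|U_i)\big],\tag{2}$$
where $U_i=(M,B^{i-1},V_{i+1}^n)$.

**Property 1.** The function $f$ is symmetric about $\frac12$ and has the following properties.

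(a) For every $\theta\ge0$, $ah(\delta)-\theta J(\delta)$ is a concave function of $h(\delta)$.

(b) It has at most one root in $(0,\frac12]$. It is positive before the root and negative after it, and $f'<0$ at a root in $(0,\frac12)$. If there is no root, it is positive on $(0,\frac12]$.

(c) The sign of $f''(\delta)$ is that of $\alpha\rho^2\delta(1-\delta)-a\beta(1-\beta)$.

*Proof.* Part (a) is Mrs. Gerber's lemma [11], which states that $h(\delta*\beta)$ is convex in $h(\delta)$. Part (b) follows from (a), since $f(0)=0$ and $f'(0+)=+\infty$. For (c), with $v=\delta(1-\delta)$,
$$f''(\delta)=-\frac av+\frac{\rho^2}{\beta(1-\beta)+\rho^2v}.\qquad\blacksquare$$

## III. Problem Setup and Main Results

### A. Problem Setup

The source $X^n$ is i.i.d. $\mathrm{Bern}(p)$ with $0<p\le\frac12$. A possibly stochastic encoder maps it to a public message $M$ of rate $R$. The legitimate receiver must recover $X^n$ from $(M,B^n)$ with vanishing error probability. The pair $(R,D_w)$ is achievable if some such sequence of codes has $\liminf_n\mathcal D(X^n|M)\ge D_w$.

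**Definition 1.** $D^*$ is the supremum of the values $D_w$ that are achievable at some rate.

**Definition 2.** $D_k$ is the supremum of $\mathcal D(X^k|U)$ over finite $U$ with $U-X^k-(B^k,W^k)$ and $\Phi(X^k|U)>0$.

Corollary 2 of [1] states that, for any finite source, $(R,D_w)$ is achievable if $R>H(X|B)$ and $D_w\le\min_z\mathbb E\,d(X,z(U,W))$ for some $U-X-(B,W)$ with $I(X;B|U)>I(X;W|U)$. Thus $D_1$ is the inner bound of [1]. Applying the corollary to blocks gives $D^*\ge D_k$ for every $k$.

All our achievability results hold at every rate above $H(X|B)$, and our converse holds at every rate. Our upper bounds on $D_k$ use only $\Phi\ge0$, so they also cover the non-strict form of the inner bound in [1, Theorem 3].

Under Hamming distortion, a bit with prior $\pi$ observed through the BSC is estimated with minimum error
$$r(\pi)=\min\{\pi,1-\pi,\beta\}.$$
Hence $D_1$ is the supremum of $\mathbb E\,r(\pi)$ over finitely supported posteriors $\pi$ with $\mathbb E\pi=p$ and $\mathbb Ef(\pi)>0$. The outer bound of [1] is the *maximum distortion* $\min_z\mathbb E\,d(X,z(W))$, which here equals $\min\{p,\beta\}$. We also put
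$$\alpha_0(\beta)=2-\frac{h(\beta*\beta)}{h(\beta)},$$
so that $f(\beta)\ge0$ exactly when $\alpha\le\alpha_0(\beta)$.

### B. Main Achievability Result

**Theorem 1.** Let $d$ be Hamming distortion and $\beta=0.3$, so that $\alpha_0=0.8863\ldots$.

(a) For every $\alpha\in(\alpha_0,0.894]$ and $p\in[0.3,0.5]$, we have $D^*>D_1$. If $p=0.5$, then already $D_2>D_1$.

(b) For $\alpha=0.894$ and every $p\in[0.2,0.5]$,
$$D_1<0.199\qquad\text{and}\qquad D^*\ge0.2 .$$

At $p=0.2$, part (b) says that maximum distortion can be forced although the scheme of [1] does not force it. The scheme is optimal for $\alpha\le\alpha_0$, so part (a) says that it stops being optimal immediately beyond that point.

### C. Blocks of Bounded Length

One might hope to repair the inner bound by using two letters, or some other fixed number. The next result rules this out for the lossless problem.

**Theorem 2.** Let $p=0.18$, $d(1,0)=1$, $d(0,1)=\frac14$ and $d(0,0)=d(1,1)=0$. For every $k\ge1$:

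(a) there are $\alpha,\beta$ for which $D^*$ equals the maximum distortion $p$, while $\max_{j\le k}D_j<p$;

(b) there are $\alpha,\beta$ for which $D^*\ge\max_{j\le k}D_j+10^{-9}$.

The constant in (b) is not optimized. Because it does not depend on $k$, the $k$-letter bounds do not even approximate $D^*$ uniformly over this two-parameter family.

### D. A Converse

**Theorem 3.** Let $d$ be Hamming distortion. If $\alpha\le\alpha_0(\beta)$, then $D^*=D_1=\min\{p,\beta\}$. If $\alpha>\alpha_0(\beta)$, let $\delta^*$ be the root of $f$ in $(0,\beta)$. Then
$$\min\{p,\delta^*\}\le D_1\le D^*\le\min\Big\{p,\ \beta\,\frac{J(\delta^*)}{J(\beta)}\Big\}.\tag{3}$$

The achievability statements here are evaluations of the bound in [1]. The contribution is the last inequality.

**Corollary 1.** Under Hamming distortion, $D^*\le2D_1$ for all $p,\alpha,\beta$. If $p\ge\beta$, then $D^*=\beta$ if and only if $\alpha\le\alpha_0(\beta)$.

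Thus the single-letter criterion for maximum Hamming distortion is exact when $p\ge\beta$. By Theorem 1(b), it can fail when $p<\beta$.

## IV. Proof of Achievability

### A. Rearranging the Source

The encoder can give the source any block structure with the right frequency of ones, by announcing a suitable ordering of the positions.

**Lemma 1.** Let $d$ be a distortion measure on finite alphabets. If $\frac1m\sum_i\mathbb P[T_i=1]=p$ and $\Phi(T^m|S)>0$, then $D^*\ge\mathcal D(T^m|S)$.

*Proof.* Concatenate $L$ independent copies of $(S,T^m)$ to obtain labels $S^L$ and a word $T$ of length $N=mL$, with weight $|T|$. Let $b=\lceil N^{2/3}\rceil$, and let $K\sim\mathrm{Bin}(N+b,p)$ be independent of $(S^L,T)$. The variable $K-|T|$ has mean $pb$ and variance $O(N)$. Hence the event $E=\{0\le K-|T|\le b\}$ has probability $1-o(1)$ as $L\to\infty$.

On $E$, append to $T$ first $K-|T|$ ones and then zeros, up to length $N+b$. Off $E$, use the word $1^K0^{N+b-K}$ instead. Apply an independent uniform permutation $\sigma$. The resulting word $X^{N+b}$ is exchangeable and has weight $K$, so it is exactly i.i.d. $\mathrm{Bern}(p)$.

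Set $U=(\sigma,K,|T|,S^L)$, which determines whether $E$ occurs. On $E$, the source consists of $T$ in known positions together with known bits. Off $E$, it is known entirely. Therefore
$$\Phi(X^{N+b}|U)=\Phi(T\,|\,S^L,|T|)+o(N),\qquad \mathcal D(X^{N+b}|U)=\mathcal D(T\,|\,S^L,|T|)+o(1).$$

Dropping $|T|$ from the conditioning changes $\Phi$ by at most $\ln(N+1)$. The $L$ blocks are independent given $(S^L,W^N)$, so their conditional mutual informations with $|T|$ sum to at most $\ln(N+1)$. By Pinsker's inequality, dropping $|T|$ changes $\mathcal D$ by $o(1)$.

Thus $\Phi(X^{N+b}|U)=L\,\Phi(T^m|S)+o(N)>0$ for large $L$, and $D_{N+b}\ge\mathcal D(T^m|S)-o(1)$. $\blacksquare$

### B. A Correlated Pair

We now prove Theorem 1. Let $\beta=0.3$ and give $(T_1,T_2)$ the law in the first row below. The other rows follow from it.

| $x$ | $00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| $\mathbb P[T^2=x]$ | $0.735$ | $0.065$ | $0.065$ | $0.135$ |
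| $\mathbb P[W^2=x]$ | $0.3996$ | $0.2204$ | $0.2204$ | $0.1596$ |
| $\mathbb P[T_1=1,\,W^2=x]$ | $0.0258$ | $0.0342$ | $0.0602$ | $0.0798$ |

The posterior of $T_1=1$ never exceeds $\frac12$, and the same holds for $T_2$ by symmetry. Guessing zero is therefore optimal, and $\mathcal D(T^2)=0.2$.

Since $I(T^2;B^2)=2ah(0.2)-a^2I(T_1;T_2)$, the quantity $g=\frac12\Phi(T^2)$ is
$$g=0.5004024\,a-0.0744184\,a^2-0.0521636,\tag{4}$$
with each coefficient accurate to $10^{-7}$. Let $\ell$ be the affine function with $\ell(0.2)=g$ and $\ell(0.3)=f(0.3)$.

**Lemma 2.** For $a\in[0.106,0.114]$, we have $g>0$, and $f<\ell$ on $[0,0.3)$. Moreover, $f\le f(0.3)$ on $[0.3,0.7]$.

*Proof.* By Property 1(c), $f$ is concave on $[0,\delta_0]$ and convex on $[\delta_0,1-\delta_0]$, where
$$\delta_0(1-\delta_0)=\frac{21a}{16(1-a)},\qquad 0.19<\delta_0<0.22 .$$
This gives the last assertion.

Both $g$ and, for fixed $\pi<0.3$, the difference $\ell(\pi)-f(\pi)$ are concave in $a$. Indeed, $f$ is affine in $a$, and $g$ enters $\ell(\pi)$ with a positive coefficient. It is therefore enough to treat the two endpoint values of $a$.

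Let $\tau$ be the tangent to $f$ at the point $t<\delta_0$ listed below. The entries are rounded to six decimals.

| | $a=0.106$ | $a=0.114$ |
|---|---|---|
| $g$ | $0.000043$ | $0.003915$ |
| $f(0.3)$ | $-0.004676$ | $0.000211$ |
| $t$ | $0.15$ | $0.18$ |
| $f(t)$ | $0.002253$ | $0.004592$ |
| $f'(t)$ | $-0.046278$ | $-0.036595$ |
| $\tau(0)$ | $0.009195$ | $0.011179$ |
| $\ell(0)$ | $0.009481$ | $0.011324$ |
| $\tau(0.22)$ | $-0.000986$ | $0.003128$ |
| $\ell(0.22)$ | $-0.000901$ | $0.003174$ |

In both cases $\tau<\ell$ on $[0,0.22]$, so $f\le\tau<\ell$ on $[0,\delta_0]$. On $[\delta_0,0.3]$, the function $f-\ell$ is convex, negative at the left endpoint and zero at the right endpoint. It is therefore negative on $[\delta_0,0.3)$. $\blacksquare$

Now let $\alpha\in(\alpha_0,0.894]$. Then $g>0>f(0.3)$, so $\ell$ is decreasing and has a root $\Delta\in(0.2,0.3)$.

For $x\in[0.2,\Delta)$, let the label $S$ choose between the correlated pair and two independent $\mathrm{Bern}(0.3)$ bits, with weights making the mean equal to $x$. This mixture has $\mathcal D=x$ and $\Phi=2\ell(x)>0$.

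Next complement both bits with some probability, and record this choice in $S$. Neither $\mathcal D$ nor $\Phi$ changes, and the mean can be set anywhere in $[x,1-x]$. Lemma 1 gives
$$D^*\ge x\qquad\text{whenever } x\in[0.2,\Delta)\text{ and }p\ge x.\tag{5}$$

For $p=0.5$, we can instead add a uniform pair of bits modulo two and record that pair in $S$. The result is a pair of independent uniform bits, so $D_2\ge\Delta$.

### C. Comparison with the Single-Letter Bound

Lemma 2 and symmetry give $f(\pi)\le\ell(r(\pi))$ for all $\pi$, with strict inequality when $r(\pi)<0.3$. By compactness, some law on $[0,1]$ maximizes $\mathbb E\,r(\pi)$ subject to $\mathbb Ef(\pi)\ge0$. This law gives positive probability to $\{r(\pi)<0.3\}$, because $f<0$ elsewhere. Hence
$$0\le\mathbb Ef(\pi)<\ell\big(\mathbb E\,r(\pi)\big),$$
and $D_1<\Delta$. Together with (5) and the bound on $D_2$, this proves part (a).

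For part (b), take $a=0.106$. Then $\tau(0.3)=-0.0046884$ and $f(0.3)=-0.0046761$ to seven decimals. The argument of Lemma 2 gives $f(\pi)\le\tau(r(\pi))+0.000013$ for all $\pi$. Consequently
$$D_1\le0.15+\frac{0.002254+0.000013}{0.04627}<0.199,$$
while (5) gives $D^*\ge0.2$. This proves Theorem 1. $\blacksquare$

## V. Proof for Blocks of Bounded Length

Throughout this section $p=0.18$ and $d$ is as in Theorem 2. A posterior $\pi$ gives minimum distortion
$$\min\{\pi,\tfrac14(1-\pi)\}=\pi-\tfrac54(\pi-0.2)_+ .\tag{6}$$
Choose an integer $m\ge10^4$ and $\rho>0$ such that $s:=m\rho^2\le10^{-4}$. In particular, $\rho\le10^{-4}$. Set
$$\beta=\frac{1-\rho}2,\qquad a=A\rho^2,\qquad A=\frac{2p(1-p)}{h(p)}-\frac s{500}.\tag{7}$$
Since $h(p)=0.471393\ldots$, we have $0.62<A<0.6263$.

### A. Short Blocks

**Lemma 3.** If $k\le m/10^4$, then $D_k\le p-s/4000$.

*Proof.* Suppose $\Phi(X^k|U)\ge0$. Condition on $U=u$, and let $\pi_i$ be the resulting probability that $X_i=1$. Applying (1) twice gives
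$$I(X_i;W_i|W^{i-1})\ge2\rho^2\,\mathbb E\,\mathrm{Var}(X_i|W^{i-1})\ge2\rho^2\pi_i(1-\pi_i)-\rho^2I(X_i;W^{i-1}).$$
The BSC has capacity at most $\rho^2$, so $I(X_i;W^{i-1})\le k\rho^2$. Also, $I(X^k;B^k)\le a\sum_ih(\pi_i)$.

Now average over $u$ and a uniform index $i$, and call the resulting random posterior $\pi$. Then $\mathbb E\pi=p$, and
$$0\le\mathbb E\big[Ah(\pi)-2\pi(1-\pi)\big]+k\rho^2=-\frac{s\,h(p)}{500}-\mathbb E\psi(\pi)+k\rho^2,\tag{8}$$
where $\psi(\pi)=A\,\mathrm{kl}(\pi\|p)-2(\pi-p)^2$.

We have $\psi(p)=\psi'(p)=0$. The second derivative $\psi''(\pi)=A/(\pi(1-\pi))-4$ decreases on $(0,\frac12)$ and is positive at $p$. Moreover,
$$\psi(0.2)>0.62\times0.001318-0.0008>0 .$$
Thus $\psi\ge0$ on the convex part of $[0,0.2]$, and also on the remaining concave part. For $\pi\ge0.2$ we have $\psi'\ge-4$. It follows that $-\psi(\pi)\le4(\pi-0.2)_+$ everywhere.

Since $k\rho^2\le10^{-4}s$, inequality (8) gives $\mathbb E(\pi-0.2)_+\ge0.0002\,s$. By (6), the eavesdropper attains distortion at most $p-s/4000$ using $U$ alone. $\blacksquare$

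### B. A Long Block

Let $T^m$ be i.i.d. $\mathrm{Bern}(p)$ with probability $\frac12$, and otherwise consist of $m$ copies of one $\mathrm{Bern}(p)$ bit. The choice is not announced. Every coordinate has mean $p$, and
$$C:=\mathrm{Cov}(T_1,T_2)=0.0738,\qquad \iota:=I(T_1;T_2)<0.1015 .$$

**Lemma 4.** $\Phi(T^m)>0$.

*Proof.* Any $j$ coordinates have entropy at least $jh(p)-\binom j2\iota-3\binom j3$. This is an equality for $j\le2$, and the expression is negative for $j\ge3$. Averaging over the $\mathrm{Bin}(m,a)$ number of unerased coordinates gives
$$I(T^m;B^m)\ge sAh(p)-\tfrac12s^2A^2\iota-\tfrac12s^3.\tag{9}$$

For the eavesdropper,
$$I(T^m;W^m)=mJ(p)-\sum_{j=1}^{m-1}I(W_{j+1};W^j).$$
The series for binary entropy gives
$$J(p)=\sum_{n\ge1}\frac{\rho^{2n}\big(1-(1-2p)^{2n}\big)}{2n(2n-1)}\le2p(1-p)\rho^2+\rho^4 .$$
The sum $W_1+\dots+W_j$ has covariance $j\rho^2C$ with $W_{j+1}$, and variance at most $j/4+j^2\rho^2C\le j(1+s)/4$. By (1) and the Cauchy–Schwarz inequality,
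$$I(W_{j+1};W^j)\ge\frac{8j\rho^4C^2}{1+s}.$$

Combining these estimates with (7) and (9), we obtain
$$\frac{\Phi(T^m)}{s^2}\ge4C^2\,\frac{1-1/m}{1+s}-\frac{A^2\iota}2-\frac{h(p)}{500}-\frac s2-\frac1m .$$
The right side exceeds $0.02177-0.01991-0.00095-0.00015>0$. $\blacksquare$

**Lemma 5.** $\mathcal D(T^m)\ge p-2e^{-0.00045/s}$. If $m\rho\le0.04$, then $\mathcal D(T^m)=p$.

*Proof.* Put $Y=\sum_j(2W_j-1)$. Condition on $T_i$ and on which of the two alternatives generated $T^m$. The variables $2W_j-1$ are then independent, with means $\rho x_j$, where $|x_j|\le1$ and all $x_j$ with $j\ne i$ are equal.

Using $|\ln(1+x)-x|\le x^2$ for $|x|\le\frac12$, the conditional probability $q$ of any output word satisfies
$$|\ln(2^mq)|\le\rho|Y|+2\rho+s .$$
When $\rho|Y|\le0.04$, this is less than $0.05$. Bayes' rule then gives
$$\mathbb P[T_i=1|W^m]\le p\,e^{0.1}<0.2 .$$
By (6), it follows that $\mathcal D(T^m)\ge p-\mathbb P[\rho|Y|>0.04]$.

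This probability is zero if $m\rho\le0.04$. In general $\rho\,|\mathbb E[Y|T^m]|\le s<0.01$, so Hoeffding's inequality bounds it by $2\exp(-0.03^2/(2s))$. $\blacksquare$

*Proof of Theorem 2.* Take $m=10^4k$. Lemmas 1 and 4 give $D^*\ge\mathcal D(T^m)$, and Lemma 3 bounds $D_j$ for every $j\le k$.

For (a), take $\rho=0.04/m$. Lemma 5 gives $D^*\ge p$, and guessing zero shows that the maximum distortion is at most $p$.

For (b), choose $\rho$ so that $s=10^{-5}$. The gap is then at least $2.5\times10^{-9}-2e^{-45}>10^{-9}$. $\blacksquare$

## VI. Proof of the Converse

*Proof of Theorem 3.* For $\delta\le p$, the posteriors $\delta$ and $1-\delta$ can be mixed to have mean $p$. Hence $D_1\ge\delta$ whenever $\delta\le\min\{p,\beta\}$ and $f(\delta)>0$. Property 1(b) now gives the case $\alpha\le\alpha_0$ and the first inequality of (3).

Suppose $\alpha>\alpha_0$, and set
$$\theta=\frac{a\,h'(\delta^*)}{J'(\delta^*)} .$$
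Since $f'(\delta^*)<0$, we have $0<\theta<1$. The function $ah-\theta J$ is stationary at $\delta^*$, so Property 1(a) gives
$$ah(\pi)-\theta J(\pi)\le(1-\theta)J(\delta^*)\qquad\text{for all }\pi\in[0,1].\tag{10}$$

Let $V^n$ be obtained by erasing each symbol of $W^n$ independently with probability $1-\theta$. For any code, (2) and (10) imply
$$I(X^n;B^n|M)-I(X^n;V^n|M)\le n(1-\theta)J(\delta^*).\tag{11}$$
For a lossless sequence of codes, Fano's inequality gives
$$I(X^n;B^n|M)\ge H(X^n|M)-o(n)\ge I(X^n;W^n|M)-o(n).\tag{12}$$

Let $W^{\setminus i}$ denote $W^n$ without its $i$th symbol, and put $\pi_i=\mathbb P[X_i=1|M,W^{\setminus i}]$. For each set $F$ of erased positions,
$$I(X^n;W_F|M,W_{F^c})\ge\sum_{i\in F}\big[H(W_i|M,W^{\setminus i})-h(\beta)\big]=\sum_{i\in F}\mathbb EJ(\pi_i).$$
Averaging over $F$ yields
$$I(X^n;W^n|M)-I(X^n;V^n|M)\ge(1-\theta)\sum_{i=1}^n\mathbb EJ(\pi_i).\tag{13}$$
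Together, (11)–(13) give $\frac1n\sum_i\mathbb EJ(\pi_i)\le J(\delta^*)+o(1)$.

The function $J$ is concave and symmetric, with $J(0)=0$. Hence $r(\pi)\le\beta J(\pi)/J(\beta)$, and
$$\mathcal D(X^n|M)=\frac1n\sum_{i=1}^n\mathbb E\,r(\pi_i)\le\beta\,\frac{J(\delta^*)}{J(\beta)}+o(1).$$
Guessing zero gives $D^*\le p$. $\blacksquare$

*Proof of Corollary 1.* The threshold follows from $J(\delta^*)<J(\beta)$. For the factor of two, concavity gives $J(\delta^*)\le\delta^*J'(0)$. By (3), it remains to show that $\beta J'(0)\le2J(\beta)$.

The derivative $J'(\delta)=2\rho\,\mathrm{artanh}(\rho(1-2\delta))$ is convex on $[0,\frac12]$. Therefore
$$J(\beta)\ge\beta J'(\beta/2)=2\beta\rho\,\mathrm{artanh}\,x,\qquad x=\rho(1-\beta).$$
Finally, $2x=\rho(1+\rho)\ge\rho(1+x^2)$, which is equivalent to $2\,\mathrm{artanh}\,x\ge\mathrm{artanh}\,\rho$. $\blacksquare$

## VII. Example

Figure 4 of [1] uses $\alpha=0.4$ and $\beta=0.04$. For $p\ge0.04$, the outer bound there is $0.04$. Here $0.0340<\delta^*<0.0342$, and Theorem 3 gives
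$$0.0340<D^*<0.0348 .$$
Most of the gap in that figure is therefore due to the outer bound.

At $\alpha=0.894$, $\beta=0.3$ and $p=0.5$, neither bound is tight. Since $f(0.2)<0$, Theorems 1 and 3 give
$$D_1<0.199,\qquad 0.2\le D^*<0.23,$$
while the outer bound of [1] is $0.3$.

The source of the gain can be read from (2). For the pair of Section IV,
$$\Phi(T^2)=\mathbb Ef\big(\mathbb P[T_1=1|W_2]\big)+\mathbb Ef\big(\mathbb P[T_2=1|B_1]\big).$$
The first posterior takes the values $0.3$ and $0.139$ (rounded), and by symmetry it determines the eavesdropper's distortion on both letters. The second occasionally equals $0.675$, a value at which she would change her guess if she knew it. A single-letter scheme must use one posterior in both roles.

The second term exceeds the first by $2I(B_1;W_2)-I(B_1;B_2)-I(W_1;W_2)$. This is the expression whose sign was studied in [7].

## VIII. Conclusion

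The lossless inner bound of [1] is not optimal in its own binary example under Hamming distortion. Under a weighted Hamming distortion, no fixed finite-letter extension is optimal for all channel parameters. For Hamming distortion with BEC–BSC side information, the bound is nevertheless within a factor of two of the optimum, and it locates the maximum-distortion threshold exactly when $p\ge\beta$.

We have not determined $D^*$ in general for $\alpha>\alpha_0(\beta)$. We also do not know whether unboundedly many letters are needed under unweighted Hamming distortion, or whether $D^*/D_1$ is bounded over all finite sources.
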